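# A SHORT PROOF AND A CORRECTION OF THE NEMHAUSER–WEBER MULTIPLIER FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nemhauser and Weber showed how to minimize the Lagrangian dual of a matching relaxation of set partitioning along one coordinate, by solving one more matching problem at a trial multiplier. We derive all of their nontrivial finite formulas from one comparison of straight lines, which is valid at any trial multiplier. Their theorem also contains an infeasibility test. We prove this test as printed when the column concerned has four ones, and show that it can fail when the column has six. After a shift of the trial multiplier, the entire theorem holds for columns of every size.

## 1. INTRODUCTION

Given a 0,1 matrix $A$ and a real vector $d$, the set partitioning problem is

$$(SP)\qquad \max\{dy : Ay=1,\ y \text{ binary}\}.$$

In the article that opens the December 1979 issue of the *Naval Research Logistics Quarterly*, Nemhauser and Weber [4] relax (SP) to a matching problem and improve the resulting bound one multiplier at a time. Their main result, Theorem 1 of [4], lists the best value of that multiplier in ten cases.

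The only earlier proof known to us is the one in [4]. It follows an optimal matching as the multiplier increases and records the first moments at which two edges change status. It then expresses the derivative of the dual function through these moments and solves for the minimizer case by case. It also asserts, without proof, that the trial multiplier lies beyond both moments when they are finite.

Our proof rests on one observation: *two optimal matchings whose objective lines are not parallel tie at a minimizer*. No matching has to be followed and no derivative is needed. The six nontrivial finite cases become one, and they need no estimate of the trial multiplier. Such an estimate matters only in the two infeasibility cases. There the statement printed in [4] is false in general, so we give a counterexample and prove the corrected statement.

That only the slopes $-1,0,1$ occur is already used in [4], and our argument for the case in which the multiplier stays put is the one given there. Intersecting the lines of two optimal solutions is a standard device. It appears in the parametric method of Eisner and Severance [1] and is the one-dimensional step of Kelley's cutting plane method [2]. The point here is that one intersection is already exact. Lange and Swoboda [3] describe related closed-form steps for multipliers that link separate subproblems. The proof uses no result from these papers.

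## 2. THE MATCHING RELAXATION

As in [4], let column $j$ of $A$ have $2K_j$ ones. Regard the rows as nodes, and pair off the ones of column $j$ in order to form $K_j$ edges. The $k$-th of these has variable $x_{jk}$ and weight $c_j=d_j/K_j$. Let $X$ be the set of incidence vectors of perfect matchings of this graph, which we assume nonempty. Then (SP) becomes

$$(MS)\qquad \max\{cx : x\in X,\ Sx=0\},$$

where $Sx=0$ stands for the equations $x_{jk}-x_{j,k+1}=0$, $1\le k<K_j$. Put

$$G(\lambda,x)=(c-\lambda S)x,\qquad F(\lambda)=\max_{x\in X}G(\lambda,x).$$

The Lagrangian dual is

$$(LD)\qquad \min_\lambda F(\lambda).$$

Fix a multiplier vector $\lambda^*$ and a coordinate $(j,k)$, and write $p=\lambda^*_{jk}$. Let $\lambda(t)$ be $\lambda^*$ with that coordinate replaced by $t$, and define

$$f(t)=F(\lambda(t)),\qquad s(x)=x_{jk}-x_{j,k+1},\qquad W(t)=|c-\lambda(t)S|\cdot 1 .$$

Thus $W(t)$ is the sum of the absolute edge-weights. We call $x\in X$ *optimal at* $t$ if $G(\lambda(t),x)=f(t)$.

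## 3. OPTIMIZING ONE MULTIPLIER

The following theorem is proved in the Appendix. Ties between optimal matchings may be broken in any way.

**THEOREM 1:** Let $q$ be any real number, let $x^*$ be optimal at $p$, and let $x'$ be optimal at $q$. Put $\sigma=s(x^*)$ and $\sigma'=s(x')$.

(i) If $\sigma=0$, then $p$ minimizes $f$.

(ii) If $\sigma'\ne\sigma$, then $f$ is minimized at

$$u=p+\frac{f(p)-f(q)-\sigma'(q-p)}{\sigma-\sigma'}.\tag{1}$$

(iii) If $\sigma'=\sigma\neq0$ and

$$\sigma(q-r)>W(r)\quad\text{for some real } r,\tag{2}$$

then $f(t)\to-\infty$ as $\sigma t\to\infty$, so that (LD) is unbounded, and (MS) is infeasible.

Substituting the values of $\sigma$ and $\sigma'$ gives the ten cases of [4]. The vector $\lambda(q)$ is denoted there by $\hat\lambda$ when $\sigma=1$ and by $\ddot\lambda$ when $\sigma=-1$.

| Case in [4] | $\sigma$ | $\sigma'$ | Best multiplier |
|---|---|---|---|
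| 1, 2 | $0$ | any | $p$ |
| 3(b), 3(c) | $1$ | $0$ | $p+[f(p)-f(q)]$ |
| 3(d) | $1$ | $-1$ | $p+\frac12[(q-p)-(f(q)-f(p))]$ |
| 4(b), 4(c) | $-1$ | $0$ | $p-[f(p)-f(q)]$ |
| 4(d) | $-1$ | $1$ | $p-\frac12[(p-q)-(f(q)-f(p))]$ |
| 3(a), 4(a) | $\pm1$ | $\sigma$ | $\pm\infty$, provided (2) holds |

The trial value printed in [4] is

$$q_0=\sigma(1+W(p)).$$

Since $q$ is arbitrary in (i) and (ii), all eight finite cases hold exactly as printed.

Cases 3(a) and 4(a) hold as printed whenever $W(p)\ge W(0)$, as we see by taking $r=0$ in (2). This includes $p=0$. It also includes $K_j=2$, because the part of $W(t)$ that depends on $t$ is then $|c_j-t|+|c_j+t|\ge 2|c_j|$. All test problems in [4] have four ones per column and are therefore covered.

For general columns, the trial value should be measured from the current multiplier:

$$q_1=p+\sigma(1+W(p)).$$

This satisfies (2) with $r=p$. Hence *with $q_1$ in place of $q_0$, all ten cases hold without further assumptions*.

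The next example shows that a correction is necessary already for $K_j=3$. Let

$$A=\begin{bmatrix}1&1&0\\1&0&1\\1&0&0\\1&0&0\\1&1&0\\1&0&1\end{bmatrix},\qquad d=(-6,0,0).$$

The first column gives the edges $12,34,56$, with Lagrangian weights

$$-2-\lambda_{11},\qquad -2+\lambda_{11}-\lambda_{12},\qquad -2+\lambda_{12}.$$

The other columns give the edges $15$ and $26$, of weight zero. The graph is a four-cycle together with the disjoint edge $34$. Its only perfect matchings are $U=\{12,34,56\}$, of value $-6$, and $V=\{15,26,34\}$, of value $-2+\lambda_{11}-\lambda_{12}$. The matching $U$ is feasible in (MS), and (LD) has optimal value $-6$.

Start from $\lambda^*=(-2,-4)$ and minimize over $\lambda_{11}$. The three weights above are $0,0,-6$, so $W(p)=6$. The unique optimal matching is $V$, and $\sigma=-1$. At $q_0=-7$ the value of $V$ is $-5$, so $V$ remains the unique optimum. Case 4(a) of [4] thus wrongly declares (MS) infeasible and (LD) unbounded. At $q_1=-9$ the optimum is $U$, and (1) gives the minimizer $u=-8$.

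Case 3(a) fails on the same problem if we minimize over $\lambda_{12}$ from $\lambda^*=(4,2)$. The weights are then $-6,0,0$, and $V$ is the unique optimum both at $p=2$ and at $q_0=7$.

## APPENDIX

**PROOF OF THEOREM 1:** Each $x\in X$ gives a line $L_x(t)=G(\lambda(t),x)$ of slope $-s(x)\in\{-1,0,1\}$, and $f$ is the maximum of these lines.

(i) The line of $x^*$ is horizontal, so $f(t)\ge L_{x^*}(t)=f(p)$ for all $t$.

(ii) The lines of $x^*$ and $x'$ are $f(p)-\sigma(t-p)$ and $f(q)-\sigma'(t-q)$, and they cross at the point $u$ of (1). Call them $P$ and $Q$, with $P$ the one of smaller slope. Let $a$ and $b$ be points with $P(a)=f(a)$ and $Q(b)=f(b)$. The increasing function $Q-P$ is nonpositive at $a$ and nonnegative at $b$, so $a\le u\le b$.

Fix any $t$. The two slopes are distinct members of $\{-1,0,1\}$, so $P$ is nonincreasing and $Q$ is nondecreasing. Hence

$$P(u)=Q(u)\le\max\{P(t),Q(t)\}\le f(t).$$

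Now let $L$ be the line of any matching.

- If $L$ has slope $-1$, then $L(a)\le P(a)$ and $a\le u$ give $L(u)\le P(u)\le f(t)$.
- If $L$ has slope $1$, then $L(b)\le Q(b)$ and $u\le b$ give $L(u)\le Q(u)\le f(t)$.
- If $L$ has slope $0$, then $L(u)=L(t)\le f(t)$.

Taking the maximum over $L$ gives $f(u)\le f(t)$.

(iii) Suppose that some $x\in X$ has $s(x)\ne\sigma$. Then $\sigma-s(x)$ is $\sigma$ or $2\sigma$. Since $x$ and $x'$ are binary, $L_x(r)-L_{x'}(r)\ge -W(r)$. By (2),

$$L_x(q)-L_{x'}(q)\ge -W(r)+(\sigma-s(x))(q-r)>0,$$

contrary to the optimality of $x'$ at $q$. Hence $s(x)=\sigma\ne0$ throughout $X$. No matching satisfies $Sx=0$, and $f(t)=f(p)-\sigma(t-p)$ for all $t$. $\square$
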